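# The Query Complexity of Globally Optimal PID Policy Optimization under a Robustness Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many exact evaluations of the cost and its gradient are needed to tune a proportional-integral-derivative (PID) policy globally. We use the single-input, single-output linear quadratic formulation of Sharma, Suttle and Sivaranjani, with control weight at most the output weight. We assume a known box of stabilizing gains on which the load-disturbance response has uniformly bounded $\mathcal H_\infty$ norm.

For plants of order at most $n$, coming within a factor $1+\epsilon$ of the best cost in the box takes $\Theta(\min\{n,\log^3(1/\epsilon)\})$ queries for PID and $\Theta(\min\{n,\log^2(1/\epsilon)\})$ queries for PI. If the cost varies over the box by at least a fixed, sufficiently small percentage, each exponent drops by exactly one. Under this condition, a global linear rate independent of the plant order is possible for PI and impossible for PID.

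The lower bounds hold for randomized algorithms and use open-loop stable plants with small control weight. The same plants refute the gradient dominance theorem stated for this formulation.

## 1 Introduction

Policy gradient (PG) methods solve the linear quadratic regulator (LQR) problem at a linear rate because its cost is gradient dominated [2]. Sharma, Suttle and Sivaranjani [1] write a PID policy as structured state feedback for an augmented system and compute its gradients. They then state that gradient dominance and global linear convergence carry over to the PID gains [1, Theorems 4.1 and 4.2].

This last step fails. The PID gains sweep out only three of the $n+1$ dimensions of state feedback, whereas equation (97) of [1] recovers the full gradient from these three directions. Corollary 4.6 below gives a counterexample. We therefore ask what the best global guarantee is for *any* method that evaluates costs and gradients.

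Under a robustness margin (Assumption 2.2), the optimal relative error after $T$ exact queries, uniformly over plants of all orders, is as follows.

| | PI | PID |
|---|---|---|
| Margin only | $e^{-\Theta(T^{1/2})}$ | $e^{-\Theta(T^{1/3})}$ |
| Margin, and cost varying by at least a fixed small percentage | $e^{-\Theta(T)}$ | $e^{-\Theta(T^{1/2})}$ |

Our contributions are the following.

- **Lower bounds.** PID costs are superpositions of special positive functions, so the usual argument that hides a bump in a constant function is not directly available. We construct a cost with a valley that folds back and forth through the box. We hide $\Theta(\log^3(1/\epsilon))$ wells along its floor, using a plant of order $O(\log^3(1/\epsilon))$.
- **Matching algorithms.** One elimination algorithm attains all four rates. It uses only cost values, queries only gains in the box, and need not know how much the cost varies. A separate argument shows that $O(n)$ queries always suffice.

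The upper bounds count queries, not arithmetic operations. The lower bounds cover methods that depend on the instance only through costs and gradients, including the exact-gradient iteration analyzed in [1]. They do not cover methods that identify a model from state trajectories and optimize it offline.

### 1.1 Related Work

**Policy optimization landscapes.** Static output feedback can have non-global local minima [3] and disconnected stabilizing sets [4]. Full-order LQG has no spurious local minima, although reduced-order LQG can have them [5]. Such examples obstruct local search, but they do not limit algorithms that may query anywhere.

**Optimization in PID control.** The formulation in [1] follows Polyak and Khlebnikov [6]. Our margin is a discrete-time version of the load-disturbance criterion of Kristiansson and Lennartson [7]. For a class of nonlinear plants, Zhu, Zhao and Guo [8] prove that a method based on random search converges almost surely to near-optimal PID gains, and they leave its speed open. We know of no earlier matching query bounds for global PID tuning.

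**Complexity of global optimization.** On convex symmetric function classes, deterministic optimization is essentially as hard as uniform approximation [9, 10]. Entropy lower bounds for kernel classes appear in [11]. PID costs do not form a symmetric class, so these lower bounds do not apply. Elimination of candidate points is a standard device; see [12]. Our proofs also use Sontag's identification theorem [13], Grauert–Hironaka division of power series [14], and positive quadrature in the manner of Tchakaloff [15].

## 2 Problem Formulation

Consider a plant with scalar input and output,
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad x_0\sim\mathcal D,$$
where $\mathcal D$ has finite second moments. The *order* of the plant is the dimension of $x_t$. The policy and cost of [1] are
$$u_t=-K_Py_t-K_Iz_t-K_D(y_{t+1}-y_t),\qquad z_t=\sum_{j<t}y_j,\tag{1}$$
$$J(K)=\mathbb E\sum_{t\ge0}(y_t^2+Ru_t^2).\tag{2}$$
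We have absorbed the sampling time into $K_D$ and normalized the output weight to one. We assume $0<R\le1$.

Let $d$ be the number of gains: $d=3$ for PID, and $d=2$ for PI, where $K_D=0$. A gain $K$ is *stabilizing* if $1+K_DCB\ne0$ and the closed-loop matrix $A_K$ of $(x_t,z_t)$ has spectral radius below one. On vectors, $|\cdot|$ is the maximum norm.

Write $\hat y(\zeta)=\sum_t y_t\zeta^t$, and similarly for other sequences. Define polynomials $p,q,f$ by
$$p=\det(I-\zeta A),\qquad G:=\zeta C(I-\zeta A)^{-1}B=\frac{\zeta q}{p},\qquad C(I-\zeta A)^{-1}x_0=\frac fp,$$
and put
$$\ell_K=K_P\zeta(1-\zeta)+K_I\zeta^2+K_D(1-\zeta)^2,\qquad \chi_K=(1-\zeta)p+\ell_Kq.$$
Proofs of all results are in the appendix.

**Proposition 2.1.** *The gain $K$ is stabilizing if and only if $\chi_K$ has no zero in $|\zeta|\le1$. In that case*
$$\hat y=(1-\zeta)s_K,\qquad \hat z=\zeta s_K,\qquad s_K=\frac{f+K_Dy_0q}{\chi_K}.\tag{3}$$

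Let $U_K=q/\chi_K$. Then $\zeta U_K$ is the transform of the output response to a unit step added to the plant input. Fix a compact box $\mathcal B\subset\mathbb R^d$ with nonempty interior on which $K_I>0$, and fix $M>1/\min_{\mathcal B}K_I$.

**Assumption 2.2.** *Every $K\in\mathcal B$ is stabilizing and satisfies $\max_{|\zeta|\le1}|U_K(\zeta)|\le M$.*

Since $U_K(1)=1/K_I$, no plant satisfies this assumption with $M<1/\min_{\mathcal B}K_I$. Thus our results cover every feasible margin except the endpoint.

An instance has *contrast at least $\gamma$* if $\max_{\mathcal B}J\ge(1+\gamma)\min_{\mathcal B}J$. For $\gamma=0$ this is no restriction.

A *query* at any $K\in\mathbb R^d$ returns $J(K)$ and $\nabla J(K)$ exactly, or reports that $K$ is not stabilizing. The goal is a stabilizing gain $\hat K$ with
$$J(\hat K)\le(1+\epsilon)\min_{\mathcal B}J.\tag{4}$$
Let $Q_d(n,\gamma,\epsilon)$ be the least query budget with which a randomized algorithm achieves (4), with probability at least $2/3$, on every instance of order at most $n$ that satisfies Assumption 2.2 and has contrast at least $\gamma$.

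## 3 Algorithms

The margin provides regularity that does not depend on the plant order.

**Theorem 3.1.** *There are a convex open set $\mathcal U\subset\mathbb C^d$ containing $\mathcal B$ and a constant $\Gamma\ge1$, depending only on $\mathcal B$ and $M$, with the following property. Under Assumption 2.2, $J$ extends holomorphically to $\mathcal U$, and $\sup_{\mathcal U}|J|\le\Gamma\min_{\mathcal B}J$.*

Let $\mathcal H$ be the set of holomorphic functions on $\mathcal U$ that are real on $\mathcal B$ and bounded by $\Gamma$ in modulus.

**Algorithm 1 (Interpolate and eliminate).**

1. Query a point $K^0\in\mathcal B$. If $J(K^0)=0$, return it. Otherwise set $F=J/J(K^0)$, $S_0=\mathcal B$ and $k=0$.
2. Put $\delta_k=2^{-2^k}$. Choose a smallest set $X_k\subset S_k$ such that any two members of $\mathcal H$ agreeing on $X_k$ differ by at most $\delta_k/4$ on $S_k$.
3. Query $X_k$, and choose $F_k\in\mathcal H$ agreeing with $F$ there.
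4. Set $S_{k+1}=\{K\in S_k:F_k(K)\le\min_{S_k}F_k+\delta_k/2\}$.
5. If $\delta_k\le\epsilon/\Gamma$, return any point of $S_{k+1}$. Otherwise increase $k$ and go to step 2.

When the contrast is bounded below, the surviving sets are thin enough that interpolating on them costs as much as interpolating in $d-1$ variables.

## 4 Convergence Analysis

Our main result is the following.

**Theorem 4.1.** *Fix $d\in\{2,3\}$, $\mathcal B$ and $M$ as in Section 2. There are $\gamma_0,\epsilon_0>0$ and $n_0$ such that, for $n\ge n_0$ and $0<\epsilon\le\epsilon_0$,*
$$Q_d(n,0,\epsilon)=\Theta\big(\min\{n,\log^d(1/\epsilon)\}\big),$$
$$Q_d(n,\gamma,\epsilon)=\Theta\big(\min\{n,\log^{d-1}(1/\epsilon)\}\big)\qquad(0<\gamma\le\gamma_0).$$
*The constants depend only on $\mathcal B$, $M$ and, in the second line, $\gamma$.*

*The lower bounds hold on open-loop stable plants with $x_0\sim\mathcal N(0,I)$ for which the minimum of $J$ over all stabilizing gains is attained in $\mathcal B$. In these instances $R$ is small, depending on $n$ and $\epsilon$.*

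### 4.1 Upper bounds

**Theorem 4.2.** *Under Assumption 2.2, Algorithm 1 achieves (4) for $0<\epsilon\le1/2$ with $O(\log^d(1/\epsilon))$ cost values. For every fixed $\gamma>0$, it uses $O(\log^{d-1}(1/\epsilon))$ values on instances of contrast at least $\gamma$. Moreover, there are $8n+3$ points of $\mathcal B$ whose costs determine $J$ on $\mathcal B$ among the instances of order at most $n$ that satisfy the assumption.*

### 4.2 Lower bounds

We first identify functions that plants can realize. We then combine them into valleys containing many wells, and finally show that the deepest well is hard to locate.

**Realizable costs.** For a large constant $L$, use the coordinates
$$\xi_0=\frac{K_I}{L},\qquad \xi_1=\frac{2(K_I-K_P)}{L},\qquad \xi_2=\frac{2K_P-K_I-4K_D}{L}.$$
We write $\xi=(\xi_0,\dots,\xi_{d-1})$ and identify $K$ with $\xi$. For PI, $\xi_2$ stands for $\xi_0-\xi_1$. Substituting $\zeta=(1+i\theta)/(1-i\theta)$ gives
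$$\ell_K(\zeta)=\frac{L\zeta}{1+\theta^2}\lambda_\theta,\qquad \lambda_\theta=\xi_0+i\theta\xi_1+\theta^2\xi_2.\tag{5}$$
An *elementary cost* is a function
$$\varphi_{\theta,v}(\xi)=|1-v\lambda_\theta|^{-2},\qquad 0\le\theta\le1,\quad v\in\mathbb C,\quad |v|\le2.$$
It is the squared sensitivity of a loop at one frequency.

**Theorem 4.3.** *For each $\rho\in(0,1/32]$ there is $L=L(\mathcal B,M,\rho)$ with the following property. Let $\varphi_1,\dots,\varphi_k$ be elementary costs, let $\mathcal W\subset[0,\infty)^k$ be compact, and let $\delta>0$. There are an open-loop stable plant of order at most $4k+3$, a weight $R\in(0,1]$, and positive definite matrices $\Sigma(w)$, affine in $w\in\mathcal W$, such that:*

1. *Assumption 2.2 holds, and every stabilizing gain has $|\xi|\le\rho$.*
2. *For $x_0\sim\mathcal N(0,\Sigma(w))$, we have $J\ge\sum_jw_j\varphi_j-\delta$ at every stabilizing gain, and $J\le\sum_jw_j\varphi_j+\delta$ on $\mathcal B$.*

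**Valleys and wells.** For PID, elementary costs satisfy
$$(\partial_1^2+\partial_0\partial_2)\varphi_{\theta,v}=4\theta^2|v|^2\varphi_{\theta,v}^2.$$
Hence a positive combination can be constant only if all its terms have $\theta v=0$, and such terms depend on $K_I$ alone. We therefore look for a function that is constant on a surface passing close to every point of the box.

For an integer $N$, put $H(t)=(1-t)^{-1/2}$ and $\sigma(t)=1+\frac12\sin(2\pi Nt)$. The *folded valley* is
$$W(\xi)=H(\xi_1)+\tfrac12(1-\xi_1)\sigma(\xi_0)^3-\tfrac32\sigma(\xi_0).\tag{6}$$
The arithmetic–geometric mean inequality for $H,H,\sigma^3/H^2$ shows that $W\ge0$, with equality exactly when $\sigma(\xi_0)=H(\xi_1)$.

Given a number $\xi_1^*$, define a grid of points $c$ by
$$c_1\in\xi_1^*+\mathbb Z/N,\qquad c_0\in o(c_1)+\mathbb Z/N,\qquad c_2\in\mathbb Z/N\ \ (\text{if }d=3).$$
The offset $o(c_1)$ solves $\sigma(o(c_1))=H(c_1)$ when $|c_1|\le1/2$, and is zero otherwise. Thus $W$ vanishes at every grid point with $|c_1|\le1/2$.

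With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, let
$$\psi_c(\xi)=\prod_{i<d}\operatorname{sinc}^2(N(\xi_i-c_i)).$$
Summing over $c_0$ first and using $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(t-j)=1$ gives $\sum_c\psi_c=1$. In particular, $\psi_c$ equals one at $c$ and vanishes at the other grid points. Every $\xi$ has a grid point $c(\xi)$ within distance $1/(2N)$, and
$$\psi_{c(\xi)}(\xi)\ge(4/\pi^2)^3>1/16.\tag{7}$$

Choose $2m$ distinct grid points $c^{\pm1},\dots,c^{\pm m}$, called *wells*. For $a\in[-1,1]^m$, give $c^{\pm j}$ the *depth* $2\pm a_j$, and give all other grid points depth zero. Set
$$\Psi_a=\sum_c\operatorname{depth}(c)\,\psi_c.$$
We consider two cases. In the *folded case* the wells are arbitrary, and we set $d'=d$. In the *flat case* they all satisfy $c_1=\xi_1^*$, and we set $d'=d-1$.

**Theorem 4.4.** *There is an absolute constant $\rho\in(0,1/32]$ such that the following holds in both cases for all large $N$. Suppose that $|\xi_1^*|\le\rho$ and that all wells lie in $|\xi|\le\rho$. There are $O(N^{d'})$ elementary costs $\varphi_j$, nonnegative weights $w_j(a)$ affine in $a$, and numbers*
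$$e^{-O(N)}\le\eta\le2^{-N},\qquad 0\le b\le e^{O(N)},$$
*such that $Z_a=\sum_jw_j(a)\varphi_j-b+\eta\Psi_a$ satisfies*
$$Z_a\ge-\eta2^{-N}\ \text{ on }|\xi|\le\rho,\qquad Z_a\le\eta2^{-N}\ \text{ at the wells}.\tag{8}$$
*In the flat case, moreover, $b\le3$ and $Z_a\ge(\xi_1-\xi_1^*)^2/8-\eta2^{-N}$ on $|\xi|\le\rho$. All implied constants are absolute.*

**Locating the deepest well.** An exact query can depend on all the depths at once, so it is not enough to count unvisited wells. However, its answers are affine in $a$, and the following lemma applies.

**Lemma 4.5.** *Let $a$ be uniform on $[-1,1]^m$. Suppose a randomized procedure adaptively evaluates at most $m/2$ real affine functions of $a$ and returns an index $j$ and a sign $s$. Then $sa_j<|a|-1/(20m)$ with probability greater than $1/100$.*

The construction also settles the question of gradient dominance.

**Corollary 4.6.** *For both PI and PID, there is an open-loop stable instance satisfying Assumption 2.2, with $x_0\sim\mathcal N(0,I)$, whose cost has a global minimizer in $\mathcal B$ and a non-global local minimizer in the interior of $\mathcal B$.*

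At this local minimizer, $J(K)-\min J\le\alpha\|\nabla J(K)\|^2$ fails for every finite $\alpha$, and gradient descent does not move. Hence Theorems 4.1 and 4.2 of [1] do not hold as stated.

## 5 Conclusion

Under a robustness margin, PID gains can be tuned globally with a number of exact queries that does not depend on the plant order. That number is cubic in the number of correct digits, or quadratic when the contrast is at least a small constant. Our hard instances use a small control weight and lightly damped disturbance modes that the input does not reach. We have not shown that the same lower bounds hold when both $R$ and the box are fixed.

## A Appendix

### A.1 Proofs for Section 2

**Proof of Proposition 2.1.** Suppose $1+K_DCB\neq0$. Solving (1) for $u_t$ gives $A_K=\bar A-\bar Bk$, where
$$\bar A=\begin{bmatrix}A&0\\C&1\end{bmatrix},\qquad \bar B=\begin{bmatrix}B\\0\end{bmatrix},\qquad k=\frac{[\,K_PC+K_DC(A-I),\ K_I\,]}{1+K_DCB}.$$
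The vector $\zeta(I-\zeta\bar A)^{-1}\bar B$ has blocks $\zeta(I-\zeta A)^{-1}B$ and $\zeta G/(1-\zeta)$. Also $\zeta CA(I-\zeta A)^{-1}B=G/\zeta-CB$. The matrix determinant lemma therefore gives
$$\det(I-\zeta A_K)=\frac{(1-\zeta)p}{1+K_DCB}\left(1+\frac{\ell_KG}{\zeta(1-\zeta)}\right)=\frac{\chi_K}{1+K_DCB}.$$
Since $\chi_K(0)=1+K_DCB$ for every $K$, the first claim follows. For (3), eliminate $\hat u$ from
$$\hat y=\frac fp+G\hat u,\qquad \hat u=-\frac{\ell_K\hat y}{\zeta(1-\zeta)}+\frac{K_Dy_0}{\zeta}.\qquad\square$$

### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** Let $\mathcal U$ consist of the points $K+\Delta$ with $K\in\mathcal B$, $\Delta\in\mathbb C^d$ and $|\Delta|<1/(14M)$. On the closed unit disk, $|\ell_\Delta|\le7|\Delta|$, so $|\ell_\Delta U_K|\le1/2$. Thus $\chi_{K+\Delta}=\chi_K(1+\ell_\Delta U_K)$ has no zero there, and
$$s_{K+\Delta}=\frac{s_K+\Delta_Dy_0U_K}{1+\ell_\Delta U_K}.\tag{9}$$
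This depends holomorphically on $\Delta$ as a square-summable sequence, and linearly on $x_0$. Formulas (3), (1) and (2), read without complex conjugation, therefore extend $J$ holomorphically to $\mathcal U$.

Let $y,u$ be the signals at $K$, and $y',u'$ those at $K+\Delta$. By (9) and (1),
$$\|y'\|_2\le2(\|y\|_2+|y_0|),\qquad \|u'\|_2=O(\|s_{K+\Delta}\|_2)=O(\|s_K\|_2+|y_0|).$$
We have $|y_0|\le\|y\|_2$, and (1) gives $K_I\|s_K\|_2=K_I\|z\|_2\le\|u\|_2+O(\|y\|_2)$. Since $R\le1$, it follows that $|J(K+\Delta)|=O(J(K))$.

Any point of $\mathcal B$ is reached from a minimizer over $\mathcal B$ in $O(1)$ steps within $\mathcal B$, each shorter than $1/(14M)$. Iterating the estimate proves the theorem. $\square$

### A.3 Proofs for Section 4

#### A.3.1 Proofs in Subsection 4.1

**Lemma A.1.** *Let $S\subset\mathcal B$. Suppose every member of $\mathcal H$ is within $\delta$, uniformly on $S$, of a $D$-dimensional space $E$ of bounded functions on $S$. Then there are $D$ points of $S$ such that two members of $\mathcal H$ agreeing at them differ by at most $(4D+2)\delta$ on $S$.*

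*Proof.* Choose points at which the evaluation determinant of a basis of $E$ has modulus at least half its supremum. By Cramer's rule, the supremum of any $e\in E$ is at most $2D$ times its largest modulus at these points. The difference of the two functions is within $2\delta$ of some $e\in E$, and $|e|\le2\delta$ at the points. $\square$

For $\gamma>0$, let $\mathcal G$ be the set of holomorphic $g$ on $\mathcal U$ with $|g|\le(2\Gamma)^4$ and $\max_{\mathcal B}|g|\ge(\gamma/\Gamma)^4$. It is compact under locally uniform convergence, by Montel's theorem.

**Lemma A.2.** *For $g\in\mathcal G$ and $N\ge1$, the set $S=\{K\in\mathcal B:|g(K)|\le2^{-N}\}$ satisfies the hypothesis of Lemma A.1 with $D=O(N^{d-1})$ and $\delta=O(2^{-N})$, uniformly in $g$.*

*Proof.* Fix $g_0\in\mathcal G$ and $K_0\in\mathcal B$, and expand in $X=K-K_0$. The series of $g_0$ is nonzero because $\mathcal U$ is connected. For a polyradius $r$, use the submultiplicative norm $\|\sum h_\beta X^\beta\|_r=\sum|h_\beta|r^\beta$.

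Choose rationally independent $\omega_1,\dots,\omega_d>0$. Let $cX^\alpha$ be the nonzero term of $g_0$ that minimizes $\langle\omega,\alpha\rangle$, and put $r_i=t^{\omega_i}$. For small $t$, the closed polydisk of radius $2r$ lies in $\mathcal U$, and dominated convergence gives
$$\|g-cX^\alpha\|_r<|c|r^\alpha/2$$
for $g=g_0$. By Cauchy's estimates, this inequality holds for all $g$ near $g_0$, and $\|h\|_r\le2^d\Gamma$ for $h\in\mathcal H$.

Split any series as $h=X^\alpha h_1+h_2$, where no monomial of $h_2$ is divisible by $X^\alpha$. Then
$$h=gh_1/c+h_2+h',\qquad h'=-(g-cX^\alpha)h_1/c,\qquad \|h'\|_r\le\|h\|_r/2.$$
Iterating, each $h\in\mathcal H$ equals $gh_3+h_4$, where $\|h_3\|_r,\|h_4\|_r=O(1)$ and no monomial of $h_4$ is divisible by $X^\alpha$.

On the part of $S$ in the open polydisk of radius $r/2$, the function $h$ is therefore within $O(2^{-N})$ of the degree-$N$ truncation of $h_4$. These truncations lie in the span of at most $(\sum_i\alpha_i)(N+1)^{d-1}$ monomials.

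Finitely many of these product neighborhoods cover $\mathcal G\times\mathcal B$. Given $g$, partition $S$ among the polydisks whose associated neighborhoods contain $g$, and take the direct sum of the local spaces. $\square$

**Proof of Theorem 4.2.** Theorem 3.1 gives $F\in\mathcal H$ and $F^*:=\min_{\mathcal B}F\ge1/\Gamma$. Since $|F_k-F|\le\delta_k/4$ on $S_k$, induction shows that $S_{k+1}$ contains every minimizer of $F$ over $\mathcal B$, and that $F\le F^*+\delta_k$ on $S_{k+1}$. The output therefore satisfies (4).

Piecewise Taylor polynomials of degree $N$, on a fixed finite cover of $\mathcal B$ by small polydisks, approximate $\mathcal H$ within $O(2^{-N})$. Lemma A.1 then gives $|X_k|=O(2^{kd})$. The last stage has $2^k=O(\log(1/\epsilon))$, and summing over the stages proves the first bound.

If the contrast is at least $\gamma$, then $g=(F-F^*)^4$ belongs to $\mathcal G$. For $k\ge1$ we have $|g|\le\delta_{k-1}^4=\delta_k^2$ on $S_k$. Restricting the space of Lemma A.2 to $S_k$, Lemma A.1 gives $O(2^{k(d-1)})$ points with error $O(2^{k(d-1)}\delta_k^2)$. This error is at most $\delta_k/4$ after a bounded number of stages, which proves the second bound.

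For the last claim we use the following theorem of Sontag [13]. Let $\beta$ be real analytic on $\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^r$ is open and $\mathcal Y\subset\mathbb R^d$ is open and connected. Then there are $2r+1$ points of $\mathcal Y$ such that, whenever $\beta(x,\cdot)$ and $\beta(x',\cdot)$ agree at them, they agree on $\mathcal Y$.

By (1) and (3), $\hat y$ and $\hat u$ are linear combinations of $f$ and $y_0$, with coefficients determined by $p,q,K$. Parseval's identity thus expresses $J$ through $4n+1$ real parameters:

- the $n$ nonconstant coefficients of $p$ and the $n$ coefficients of $q$;
- the $n$ cosine coefficients of $\mathbb E|f(e^{i\omega})|^2$ and the $n$ coefficients of $\mathbb E[y_0f]$;
- the weight $R$.

Let $\mathcal X$ be the open set of parameters for which $\chi_K$ has no zero in the closed disk for any $K\in\mathcal B$. The Parseval integral is real analytic on $\mathcal X\times\operatorname{int}\mathcal B$, so the theorem applies. $\square$

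#### A.3.2 Proofs in Subsection 4.2

**Proof of Theorem 4.3.**

*Constants.* Since $\ell_K(1)=K_I$, we can write $\ell_K=K_I+(1-\zeta)\tilde\ell_K$ with $\tilde\ell_K$ a polynomial. Let $\beta$ bound $|\ell_K|$ and $|\tilde\ell_K|$ for $K\in\mathcal B$ and $|\zeta|\le1$. Choose $\nu>0$ with $5\beta\nu<1$ and
$$\frac{1/\min_{\mathcal B}K_I+4\nu}{1-5\beta\nu}\le M.\tag{10}$$

We claim that there is $K_{\max}$ such that $1+\ell_KV$ has a zero in $|\zeta|<1/2$ whenever $|K|>K_{\max}$ and $V$ is holomorphic there with $|V-\nu\zeta|\le1/K_{\max}$. Otherwise a sequence of zero-free functions $(1+\ell_KV)/|K|$ would converge uniformly to $\nu\zeta\ell_{K'}$ with $|K'|=1$. This limit vanishes at zero but not identically, contradicting Hurwitz's theorem.

Choose $L\ge4/\nu$ so large that $|K|\le K_{\max}$ implies $|\xi|\le\rho$.

*The transfer function.* Write $\varphi_j=\varphi_{\theta_j,v_j}$. On $|\xi|\le\rho$ we have $|v_j\lambda_{\theta_j}|\le1/4$. After an arbitrarily small uniform perturbation of the $\varphi_j$ there, we may assume that the $\theta_j$ are positive and distinct. Put
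$$\zeta_j=\frac{1+i\theta_j}{1-i\theta_j}=e^{i\omega_j},\qquad V_j=-\frac{v_j(1+\theta_j^2)}{L\zeta_j},$$
and let $\zeta_{-j},V_{-j}$ be their conjugates. Then $|V_j|\le\nu$, and (5) gives $|1+\ell_K(\zeta_j)V_j|^{-2}=\varphi_j$. For small $\kappa\in(0,\nu]$, define
$$\tilde V=\nu\zeta+\sum_{0<|j|\le k}\frac{\kappa(V_j-\nu\zeta_j)}{1-(1-\kappa)\bar\zeta_j\zeta},\qquad V=\frac{\kappa}{1-\zeta}+\tilde V,\qquad G=\zeta(1-\zeta)V.$$
The function $G$ is real rational, vanishes at zero, has no pole in the closed disk, and has degree at most $2k+3$. It therefore has a stable realization of order at most $2k+3$.

On the closed disk, $\kappa/(1-(1-\kappa)\bar\zeta_j\zeta)$ has modulus at most one. It equals one at $\zeta_j$, and tends to zero uniformly outside any neighborhood of $\zeta_j$ as $\kappa\to0$. Hence, for small $\kappa$:

- $|\tilde V|\le4\nu$ on the closed disk;
- $|V-\nu\zeta|\le1/K_{\max}$ on $|\zeta|<1/2$;
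- each $V(\zeta_j)$ is as close to $V_j$ as we wish.

*Stability and margin.* We have $\chi_K/p=(1-\zeta)(1+\ell_KV)$. By the claim above, every stabilizing gain has $|\xi|\le\rho$. Furthermore,
$$\frac{\chi_K}{p}=(1-\zeta+\kappa K_I)+(1-\zeta)(\kappa\tilde\ell_K+\ell_K\tilde V),\qquad \frac qp=\kappa+(1-\zeta)\tilde V.$$
Let $K\in\mathcal B$ and $|\zeta|\le1$. Since $\operatorname{Re}(1-\zeta)\ge0$, the number $D=|1-\zeta+\kappa K_I|$ is at least $\max\{|1-\zeta|,\kappa K_I\}$. Thus
$$|\chi_K/p|\ge D(1-5\beta\nu)>0,\qquad |q/p|\le D(1/K_I+4\nu).$$
Assumption 2.2 follows from (10).

*The initial state.* For each $j=1,\dots,k$, append two states that receive no input and evolve by $r$ times the rotation through $\omega_j$, where $0<r<1$. Add the first of them to the output. This changes neither $G$, $U_K$ nor the stabilizing set.

Let $e_j$ be an initial state supported on the second of these states, scaled so that its free response has unit energy. That response is proportional to $r^t\sin(t\omega_j)$, so $y_0=0$. By (3), the closed-loop output energy from $e_j$ is
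$$E_j(K)=\int_{|\zeta|=1}|1+\ell_KV|^{-2}\,d\mu_j,$$
where $\mu_j$ is the probability measure with density proportional to $|(1-r\zeta_j\zeta)(1-r\bar\zeta_j\zeta)|^{-2}$. As $r\to1$, this measure concentrates at $\zeta_j$ and $\bar\zeta_j$, where the integrand takes the same value.

For $K\in\mathcal B$, the integrand equals $|1-\ell_KU_K|^2$ and is jointly continuous. Hence $E_j$ converges uniformly on $\mathcal B$ to $|1+\ell_K(\zeta_j)V(\zeta_j)|^{-2}$. For an arbitrary stabilizing gain, keep only small arcs around the two points. On these arcs the integrand is uniformly continuous for $|\xi|\le\rho$, which gives the corresponding uniform lower bound.

Thus, taking $\kappa$ small and then $r$ close to one, $\sum_jw_jE_j$ satisfies both required inequalities with $\delta/2$, for all $w\in\mathcal W$. Finally set $\Sigma(w)=\sum_jw_je_je_j^T+\sigma_0I$. The term $\sigma_0I$ and the control cost can only increase $J$. For small $\sigma_0,R>0$, they increase it by at most $\delta/2$ on $\mathcal B$, uniformly in $w$. $\square$

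We turn to Theorem 4.4. For a power series $g$, let $[g]$ be its truncation at total degree $N$, and let $\|g\|$ be the sum of the moduli of its coefficients. Let $\mathcal P_N$ be the space of real polynomials in $\xi$ of degree at most $N$. Until the end of the proof of Theorem 4.4, all implied constants are absolute.

Since $\|\lambda_\theta\|\le4$ and
$$\varphi_{\theta,v}=\sum_{j,k\ge0}v^j\bar v^k\lambda_\theta^j\bar\lambda_\theta^k,\tag{11}$$
the degree-$j$ part of an elementary cost has norm at most $(j+1)8^j\le16^j$.

**Lemma A.3.** *There is a fixed probability measure $\mu$ on the parameters $(\theta,v)$ with $\int\varphi\,d\mu=H(\xi_1)$. For each $P\in\mathcal P_N$ there is a real function $g_P$ with*
$$P=\int g_P\,[\varphi]\,d\mu,\qquad \sup|g_P|\le e^{O(N)}\|P\|.$$

*Proof.* Take $\theta$ uniform on $[1/2,1]$. Independently, take $(\alpha,\beta)\in\mathbb R\times(0,\infty)$ with density $\pi^{-2}\beta^{-1/2}/(\alpha^2+(1+\beta)^2)$. Set $v=1/(\theta(\alpha+i(1+\beta)))$, so that $|v|\le2$. For each $\theta$, the mean of $\varphi$ is
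$$\frac1{\pi^2}\iint\frac{\beta^{-1/2}\,d\alpha\,d\beta}{|\alpha+i(1+\beta)-\lambda_\theta/\theta|^2}=\frac1\pi\int_0^\infty\frac{\beta^{-1/2}\,d\beta}{1+\beta-\xi_1}=H(\xi_1).$$
Setting $\xi=0$ confirms that the total mass is one.

The density of $\mu$ is bounded below on some fixed box in $(\theta,\operatorname{Re}v,\operatorname{Im}v)$. Consider polynomials of degree at most $3N$ on this box. They have an orthonormal basis of products $L_\iota$ of Legendre polynomials. The suprema of the $L_\iota$, and their coefficients in the monomials $\theta^l v^j\bar v^k$, are at most $e^{O(N)}$. Each coefficient functional $\Lambda$ is therefore integration over the box against $\sum_\iota\Lambda(L_\iota)L_\iota$, which is bounded by $e^{O(N)}$.

Apply this to $[\varphi]$ and divide by the density. By (11), each coefficient in $\theta$ of $\lambda_\theta^j\bar\lambda_\theta^k$, for $j+k\le N$, has the form $\int g[\varphi]\,d\mu$ with $|g|\le e^{O(N)}$. Now
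$$\left(\frac{\lambda_\theta-\bar\lambda_\theta}{2i}\right)^j\left(\frac{\lambda_\theta+\bar\lambda_\theta}{2}\right)^k=\theta^j\xi_1^j(\xi_0+\theta^2\xi_2)^k.$$
The left side combines those products with coefficients of total modulus at most one. The coefficient of $\theta^{j+2l}$ on the right is $\binom kl\xi_0^{k-l}\xi_1^j\xi_2^l$. Taking real parts represents every monomial with the required bound, and linearity finishes the proof. $\square$

**Lemma A.4.** *There is $\eta_N\ge e^{-O(N)}$ with the following property. Let $\Phi=\int\varphi\,d\mu'$ for a finite positive measure $\mu'$, and let $\Lambda$ be a linear map of rank $D$ on $\mathcal P_N$. There are at most $2D$ elementary costs $\varphi_j$ and weights $w_j(P)$, affine in $P\in\mathcal P_N$ and nonnegative for $\|P\|\le\eta_N$, such that*
$$\Lambda\Big(\sum_jw_j(P)[\varphi_j]\Big)=\Lambda\big([H(\xi_1)+\Phi]+P\big).$$

*Proof.* By Lemma A.3, the vectors $\Lambda[\varphi]$ span the range of $\Lambda$. Choose $\varphi_1,\dots,\varphi_D$ maximizing the modulus of their determinant. In this basis every $\Lambda[\varphi]$ has coordinates in $[-1,1]$. Lemma A.3 then shows that the coordinates $P_j$ of $\Lambda P$ satisfy $|P_j|\le e^{O(N)}\|P\|$.

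Let $Q=\sum_{j\le D}[\varphi_j]$. Since $\|Q\|\le e^{O(N)}$, we can choose $t\ge e^{-O(N)}$, depending only on $N$, with $t\sup|g_Q|\le1$. Then
$$[H(\xi_1)+\Phi]-tQ=\int(1-tg_Q)[\varphi]\,d\mu+\int[\varphi]\,d\mu'.$$
The right side is a nonnegative multiple of a point in the convex hull of the compact set of all $[\varphi]$. By Carathéodory's theorem for cones, its image under $\Lambda$ is a nonnegative combination of at most $D$ vectors $\Lambda[\varphi]$. Add $\varphi_1,\dots,\varphi_D$ with weights $t+P_j$. $\square$

**Proof of Theorem 4.4.** The formula $\operatorname{sinc}^2t=\int_{-1}^1(1-|s|)e^{2\pi ist}\,ds$ gives $\|\psi_c\|\le e^{6\pi N}$ for every center $c$. There are at most $(2N+1)^3$ wells. We can therefore fix $\eta$ with $e^{-O(N)}\le\eta\le2^{-N}$ and $\eta\|\Psi_a\|\le\min\{1,\eta_N\}$, independently of $\rho$ and of the wells. In both cases we apply Lemma A.4 with $P=-\eta[\Psi_a]$.

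*Folded case.* Write (6) as $W=H(\xi_1)+h_0(\xi_0)+\xi_1h_1(\xi_0)$, where $h_0=(\sigma^3-3\sigma)/2$ and $h_1=-\sigma^3/2$. Both have norm at most $e^{O(N)}$. We produce the last two terms at a single low frequency $\theta\in(0,1]$. Define real polynomials in one variable by
$$P_0=[h_0],\qquad P_1=\Big[(1-\lambda^2)^{-2}\int_0^\lambda(1-t^2)h_1(t)\,dt\Big].$$
Their norms are at most $e^{O(N)}$. Put
$$b=(N+1)\|P_0\|+\frac{2\|P_1\|}{\theta},\qquad \Pi(\lambda)=(1-\lambda^2)(b+P_0(\lambda))-\frac i\theta(1-\lambda^2)^2P_1(\lambda).$$
For $\lambda=e^{i\omega}$ we have
$$\operatorname{Re}\big((1-\lambda^2)\lambda^j\big)=2\sin\omega\,\sin((j+1)\omega),\qquad |1-\lambda^2|^2=4\sin^2\omega.$$
Since $|\sin((j+1)\omega)|\le(j+1)|\sin\omega|$, the choice of $b$ makes $\operatorname{Re}\Pi\ge0$ on the unit circle.

With $\Pi$ held fixed, Poisson's formula gives, for $\vartheta\in[0,1]$ and small $\xi$,
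$$\Phi_\vartheta:=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\Pi(e^{i\omega})\,\varphi_{\vartheta,e^{-i\omega}}\,d\omega=\frac{\operatorname{Re}\Pi(\lambda_\vartheta)}{1-|\lambda_\vartheta|^2}.$$
This is a positive mixture of elementary costs, of mass at most $e^{O(N)}/\theta$. The right side shows that
$$\Phi_0=b+P_0(\xi_0),\qquad \theta\,\partial_\vartheta\Phi_\vartheta\big|_{\vartheta=0}=\frac{\xi_1}{1-\xi_0^2}\,\frac{d}{d\xi_0}\Big((1-\xi_0^2)^2P_1(\xi_0)\Big).$$
By the definition of $P_1$, the last expression agrees with $\xi_1h_1(\xi_0)$ through total degree $N$. By (11), $\|\partial_\vartheta^2[\varphi_{\vartheta,v}]\|\le e^{O(N)}$. Taylor's theorem in $\vartheta$ therefore yields
$$\big\|[H(\xi_1)+\Phi_\theta-b-W]\big\|\le\theta^2\cdot e^{O(N)}/\theta=e^{O(N)}\theta.$$
Fix $\theta\ge e^{-O(N)}$ that makes this at most $\eta2^{-N-1}$. Then $b\le e^{O(N)}$.

Apply Lemma A.4 with $\Phi=\Phi_\theta$ and $\Lambda$ the identity. It gives $O(N^d)$ elementary costs with $\|[Z_a-W]\|\le\eta2^{-N-1}$. Comparing constant terms shows that the weights sum to at most $e^{O(N)}$. The terms of $Z_a-W$ of degree above $N$ thus contribute at most $e^{O(N)}\rho^N$ on $|\xi|\le\rho\le1/32$.

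None of these constants depends on $\rho$. A small absolute $\rho$ therefore gives $|Z_a-W|\le\eta2^{-N}$ on $|\xi|\le\rho$. Since $W\ge0$ and $W$ vanishes at the wells, (8) follows.

*Flat case.* Let $\kappa=((1+\xi_1^*)/(1-\xi_1^*))^{3/2}\le2$ and $\Phi=\kappa H(-\xi_1)$. Conjugating $v$ in Lemma A.3 shows that $\Phi$ is a positive mixture of elementary costs. The convex function $H(\xi_1)+\Phi$ attains its minimum $b\le3$ at $\xi_1^*$. Let $W_0=H(\xi_1)+\Phi-b$.

Let $\Lambda P$ record the terms of $P$ of degree at most two, together with the restrictions of $P$ and $\partial_1P$ to $\xi_1=\xi_1^*$. This map has rank $O(N^{d-1})$. Lemma A.4 gives $O(N^{d-1})$ elementary costs with $\Lambda[Z_a]=\Lambda[W_0]$. Their weights sum to $1+\kappa-\eta\Psi_a(0)\le3$.

Both $W_0$ and $\partial_1W_0$ vanish on $\xi_1=\xi_1^*$. Estimating the terms of degree above $N$ therefore gives
$$|Z_a|+|\partial_1Z_a|\le e^{O(N)}\rho^N\qquad(\xi_1=\xi_1^*,\ |\xi|\le\rho).$$
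Also $\partial_1^2Z_a(0)=\frac34(1+\kappa)$, and the third derivatives of $Z_a$ are $O(1)$ on $|\xi|\le1/32$. For a small absolute $\rho$, the displayed bound is at most $\eta2^{-N}$, and $\partial_1^2Z_a\ge1/4$ on $|\xi|\le\rho$. Taylor's theorem in $\xi_1$ gives the remaining inequalities. $\square$

**Proof of Lemma 4.5.** Fix the procedure's random choices, and let $\delta=1/(20m)$. To each pair $F=(j,s)$ associate the slack $r_F(a)=1-sa_j\in[0,2]$. Let $\hat F$ be the returned pair.

Each queried function is determined by the earlier answers. By induction and Fubini's theorem, the law of $a$ given all the answers is almost surely uniform on a section $S$ of the cube by an affine subspace, with $\dim S\ge m/2$.

Let $a^\circ$ minimize $r_{\hat F}$ on $S$, and put $S'=\delta a^\circ+(1-\delta)S\subset S$. The conditional probability that $a\notin S'$ is
$$1-(1-\delta)^{\dim S}\ge1-e^{-1/40}>0.024.$$
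In that event, $(a-\delta a^\circ)/(1-\delta)$ lies in the affine subspace but outside the cube. Some $F$ then has $r_F(a)<\delta r_F(a^\circ)\le2\delta$. The choice of $a^\circ$ rules out $F=\hat F$.

If the returned pair also satisfies $sa_j\ge|a|-\delta$, then $r_{\hat F}(a)<3\delta$. Two different coordinates of $a$ then exceed $1-3\delta$ in modulus. This has unconditional probability at most $\binom m2(3\delta)^2<0.012$. The procedure therefore fails with probability greater than $0.024-0.012>1/100$. $\square$

**Proof of Theorem 4.1.** The upper bounds follow from Theorem 4.2.

*The instances.* Take $\rho$ from Theorem 4.4 and then $L$ from Theorem 4.3. In particular, $\mathcal B$ lies in $|\xi|\le\rho$. Let $\xi_1^*$ be the $\xi_1$-coordinate of the center of $\mathcal B$. In either case, for large $N$, choose $2m=\Theta(N^{d'})$ wells whose closed $1/N$-neighborhoods lie in the interior of $\mathcal B$.

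Apply Theorem 4.4, and then Theorem 4.3 with $\delta=\eta2^{-N}$. We obtain instances of order $O(N^{d'})$ with a common stabilizing set. Their costs $J_a$ are affine in $a$, because the cost is linear in the initial covariance. They satisfy
$$\begin{aligned}J_a&\ge b-\eta\Psi_a-2\delta&&\text{at all stabilizing gains},\\ J_a&\le b-\eta\Psi_a+2\delta&&\text{at the wells}.\end{aligned}\tag{12}$$
A change of state coordinates makes each initial covariance the identity without changing $J_a$.

*Good gains identify deep wells.* By (12),
$$\min_{\mathcal B}J_a\le b-\eta(2+|a|)+2\delta\le b.$$
Suppose $\epsilon b\le2\delta$ and a stabilizing gain $\xi$ satisfies (4). Then (12) gives
$$\sum_c\big(2+|a|-\operatorname{depth}(c)\big)\psi_c(\xi)=2+|a|-\Psi_a(\xi)\le6\cdot2^{-N}.$$
Every summand is nonnegative, so (7) implies
$$\operatorname{depth}(c(\xi))\ge2+|a|-96\cdot2^{-N}.\tag{13}$$
For large $N$, the point $c(\xi)$ must be a well, and hence $\xi\in\mathcal B$. Taking $\epsilon=0$ shows that the minimum over all stabilizing gains is attained in $\mathcal B$.

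*Counting queries.* Suppose an algorithm achieves (4) with $T$ queries and probability at least $2/3$. Run it five times, query the five outputs, and keep the best. This fails with probability at most $3^{-5}<1/100$ and evaluates at most $20(T+1)$ affine functions of $a$.

For large $N$ we have $96\cdot2^{-N}\le1/(20m)$. By (13), each success yields a signed coordinate within $1/(20m)$ of $|a|$. Lemma 4.5 forces $20(T+1)>m/2$, so $T=\Omega(N^{d'})$.

For a small constant $c_*>0$, the choice
$$N=\big\lfloor c_*\min\{n^{1/d'},\log(1/\epsilon)\}\big\rfloor$$
makes the order at most $n$ and ensures $\epsilon b\le2\delta$. This $N$ is large when $n\ge n_0$ and $\epsilon\le\epsilon_0$. Hence $T=\Omega(\min\{n,\log^{d'}(1/\epsilon)\})$.

*Contrast.* In the flat case, let $\Delta=\max_{\mathcal B}(\xi_1-\xi_1^*)^2/8>0$. For large $N$,
$$\max_{\mathcal B}J_a\ge b+\Delta-3\eta-2\delta\ge b+\Delta/2,$$
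whereas $\min_{\mathcal B}J_a\le b\le3$. The contrast is therefore at least $\gamma_0=\Delta/6$. $\square$

**Proof of Corollary 4.6.** Use either family above with $N$ large. Label the wells so that the $\xi_0$-coordinates of $c^1$ and $c^2$ differ by at least $2/N$, and take $a=(1,\frac12,0,\dots,0)$. These two wells have depths $3$ and $2.5$, and all other depths are at most $2$.

On the cube $|\xi-c^2|\le1/N$ we have $\psi_{c^1}\le\pi^{-2}<0.11$, and $\psi_{c^2}$ vanishes on its boundary. Thus $\Psi_a\le2.11$ on the boundary and $\Psi_a\le2.61$ throughout the cube.

By (12), every boundary value of $J_a$ exceeds $J_a(c^2)$, so the cube contains an interior local minimizer. Again by (12), every value in the cube exceeds $J_a(c^1)$, so this minimizer is not global. $\square$
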